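# THE GENERALIZED MAXIMUM PRINCIPLE UNDER ISOPERIMETRIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For time stationary infinite horizon problems with one state variable, Brock and Dechert showed that the optimal initial costate is the largest or the smallest of the candidates allowed by the necessary conditions, and that it maximizes the Hamiltonian among them. We extend this principle to problems with $m$ isoperimetric constraints, including those whose solution does not maximize any Lagrangian. The payoffs share one discount rate, are $C^2$ with negative second derivative in the rate of investment, and are bounded below, with a finite limit at zero stock, when the stock is held fixed. Neither concavity in the state nor a constraint qualification is assumed.

Every optimal path changes direction $k\le m$ times. For a suitable multiplier, its initial costate is the largest or the smallest among the candidates that change direction at least $k$ times. Its Hamiltonian is at least that of every candidate that changes direction $m$ or more times. The case $k=m$ occurs for every $m$.

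In separable multisector problems the bound $m$ applies to all sectors together. In general multisector problems the original principle is recovered as $t\to\infty$, for bounded optimal paths and almost all constraint levels.

## I. Introduction

Many planning problems with increasing returns carry constraints in present value form. A regulated utility must break even over its lifetime, and a government may have to guarantee a level of welfare to each of several groups. Because the payoffs are not concave in the capital stock, many paths can satisfy the necessary conditions, and one needs a rule for choosing among them.

When there are no constraints, Brock and Dechert [3] provide such a rule. Let $P(x_0)$ be the set of initial costates whose trajectories satisfy the Euler equation and the transversality condition of Michel [14]. By an identity of Skiba [15], the value of each trajectory is its initial Hamiltonian divided by the discount rate. The optimal costate therefore maximizes the Hamiltonian over $P(x_0)$, and in one dimension it is the largest or the smallest element of that set. The phase diagrams of such problems have since been studied in detail, for example by Wagener [16] and by Akao, Kamihigashi and Nishimura [1].

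Brock and Dechert apply their principle to constrained problems by maximizing a weighted sum of the objective and the constraint (see also [4]). They point out that this can fail. For a whole interval of constraint levels, no weighted sum need be maximized by the constrained optimum, and their principle then says nothing.

We prove a principle that holds at every constraint level, under the assumptions of section II. Call a change in the direction of the stock a *reversal*, and let $P_k(x_0)$ be the part of $P(x_0)$ whose trajectories have at least $k$ reversals. With $m$ constraints and a suitable multiplier, the optimal costate is an endpoint of $P_k(x_0)$ for some $k\le m$. If $k=m$, it maximizes the Hamiltonian over $P_m(x_0)$. For $m=0$ this is the principle of [3]. For every $m\ge1$ we give an example in which $k=m$ and the optimal costate is not an endpoint of $P(x_0)$.

Several ingredients have earlier counterparts. Monotonicity of unconstrained optima is treated by Dechert and Nishimura [7], Hartl [9], and Jaakkola and Wagener [13]. Our count of reversals adapts the classical second order conditions (Hestenes [12]). It uses the derivative of the solution as a test function, as Carr, Gurtin and Slemrod [5] do for a constrained problem on a finite interval. Feinberg and Shwartz [8] obtain an analogous bound, on the number of random choices, in constrained Markov decision problems. The sphere of paths in our main proof is modeled on the cell structure of the Chafee–Infante equation (Henry [11]). Second order conditions compare only nearby paths, whereas the statements about $P_k(x_0)$ compare paths that may be far apart. To our knowledge those statements are new.

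Section II states the principle and applies it to growth and to Ramsey pricing. Section III treats several state variables.

## II. The Generalized Maximum Principle of Order $m$

Let $r>0$ and $X=(0,b)$, where $b\le\infty$. The flow payoffs $f=(f_0,\dots,f_m)$ are functions of the stock $x$ and its velocity $v$, defined on an open set $\Delta\subset X\times\mathbb R$. We assume the following throughout this section.

**(C1)** For each $x\in X$, the set $\{v:(x,v)\in\Delta\}$ is an interval containing $0$. Each $f_j$ is $C^2$, and $\partial^2f_j/\partial v^2<0$.

**(C2)** Each $f_j(x,0)$ is bounded below on $X$ and tends to $0$ as $x\downarrow0$.¹

A *path* is a piecewise $C^1$ function² $x$ on $[0,T)$, with $(x,\dot x)\in\Delta$, for which the vector of integrals
$$J(x)=\int_0^Te^{-rt}f(x,\dot x)\,dt$$
converges. Either $T=\infty$, or $T<\infty$ and $x(t)\to0$ as $t\uparrow T$, in which case the stock is exhausted for good. The continuation payoff of a path is $V(t)=\int_t^Te^{-r(s-t)}f(x,\dot x)\,ds$. The problem is
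$$M(\pi)=\sup J_0(x)\quad\text{subject to}\quad x(0)=x_0,\quad J_j(x)\ge\pi_j\ \ (j=1,\dots,m).\tag{1}$$
Our aim is to characterize optimal paths when they exist.

A *multiplier* is a nonzero vector $\alpha\in\mathbb R^{m+1}_+$. Given $\alpha$, put
$$f^\alpha=\alpha\cdot f,\qquad p=-f^\alpha_v(x,\dot x),\qquad H(x,p)=\sup_v\{f^\alpha(x,v)+pv\}.\tag{2}$$
A *candidate* for $\alpha$ is a $C^1$ path, from any initial stock, that satisfies the Euler equation
$$\dot p=rp-f^\alpha_x(x,\dot x)\tag{3}$$
and the transversality condition
$$\lim_{t\uparrow T}e^{-rt}H(x(t),p(t))=0.\tag{4}$$

At a given level of the stock, $p$ is strictly increasing in $\dot x$. The Hamiltonian $H=f^\alpha+p\dot x$ equals $f^\alpha(x,0)$ when $\dot x=0$, and increases strictly as $\dot x$ moves away from $0$ in either direction.

In the variables $(x,p)$, equation (3) is a $C^1$ system. Its solutions are therefore determined by their initial data, and $x$ is $C^2$. A *reversal* of a nonconstant solution is a time $t>0$ at which $\dot x(t)=0$. By uniqueness $\ddot x(t)\ne0$ at such a time, so the direction does change. The reversals divide the solution into strictly monotone *arcs*. A constant solution has no reversals, and we count it as a single rising arc.

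Define
$$P_k(x_0)=\{p(0): x \text{ is a candidate with } x(0)=x_0 \text{ and at least } k \text{ reversals}\}.$$
These sets depend on $\alpha$, and $P(x_0)=P_0(x_0)\supset P_1(x_0)\supset\cdots$.

We need four lemmas. The first is the identity used in [15] and [3]. All proofs are collected in the appendix.

**Lemma 1:** Along a solution of (3), $\dot H=rp\dot x$. Along a candidate, $H(x(t),p(t))=r\,\alpha\cdot V(t)$.

For an arc $C$ and a level $\xi$ in its range, let $h_C(\xi)$ be the value of the Hamiltonian when $C$ is at $\xi$.

**Lemma 2:** Fix $\alpha$, and let $y$ be a candidate with costate $p_y$.

(i) Let $C$ be an arc of a solution of (3), and suppose that $\delta(t)=H(y(t),p_y(t))-h_C(y(t))$ is defined and positive at $t_0$. For as long as $y$ then stays in the range of $C$, we have $\dot y\ne0$ and $\delta(t)\ge\delta(t_0)$. Moreover, $y$ leaves that range before its terminal time.

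(ii) After a reversal, the next arc of $y$ crosses the entire range of the preceding arc. Except at the turning level, it does so with nonzero velocity and a strictly larger Hamiltonian.

The vector $w_j$ in the next lemma is the marginal effect on the payoffs of pausing at the $j$th reversal.

**Lemma 3:** An optimal path is a candidate for some multiplier that gives weight zero to the slack constraints. If $t_1<\dots<t_k$ are reversals of the path, then the vectors $w_j=-e^{-rt_j}\dot V(t_j)$ are linearly independent, and $k$ is at most the number of binding constraints.

**Lemma 4:** The multiplier in Lemma 3 can be chosen with the following property. If the optimal path converges to a point $a\in X$, then no candidate is ever at $a$ with nonzero velocity in the direction of the last arc of the optimal path.

**Theorem 1** (Generalized Maximum Principle of Order $m$): Assume (C1) and (C2), and let $x^*$ solve (1). There is a multiplier, with weight zero on the slack constraints, for which $x^*$ is a candidate and the following hold. Here $k$ is the number of reversals of $x^*$, and $p^*$ is its initial costate.

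(a) $k$ is at most the number of binding constraints. In particular, $k\le m$.

(b) $p^*=\max P_k(x_0)$ if the first arc of $x^*$ rises, and $p^*=\min P_k(x_0)$ if it falls.

(c) $H(x_0,p^*)\ge H(x_0,p)$ for all $p\in P_m(x_0)$. In particular, if $k=m$, then
$$H(x_0,p^*)=\max_{p\in P_m(x_0)}H(x_0,p).$$

For each multiplier, then, one needs to examine only the endpoints of $P_0(x_0),\dots,P_{m-1}(x_0)$, together with the endpoint of $P_m(x_0)$ that has the larger Hamiltonian. This leaves at most $2m+1$ paths, or $2m+2$ in case of a tie, however many steady states and candidates there may be. If $\alpha_0=1$,³ Lemma 1 gives the value without any integration:
$$M(\pi)=\frac1rH(x_0,p^*)-\sum_{j=1}^m\alpha_j\pi_j.$$

The bound in (a) cannot be lowered, and $P_k$ cannot be replaced by $P$ in (b).

**Theorem 2:** For each $m\ge1$ there are smooth payoffs satisfying (C1) and (C2), an initial stock $x_0$, and a nonempty open set of constraint levels $\pi$ with the following properties. An optimal path exists, and every optimal path has exactly $m$ reversals. For every multiplier that makes an optimal path a candidate, its initial costate satisfies
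$$\inf P(x_0)<p^*<\sup P(x_0).$$

**Applications: Ramsey Growth**

Let $F$ be a positive $C^2$ production function of any shape, with $F(0+)=0$. Suppose that $m+1$ groups evaluate consumption by $f_j=u_j(F(x)-\dot x)$, where $u_j$ is $C^2$, $u_j(0+)=0$ and $u_j'>0>u_j''$. Then (C1) and (C2) hold.

Every Pareto efficient path solves (1), with each $\pi_j$ set equal to its own payoff. Theorem 1 therefore covers the entire Pareto frontier, whether or not the frontier is concave. In particular it covers bargaining solutions that maximize no weighted sum of utilities. Along any such path capital changes direction at most $m$ times, and by Lemma 2 each swing overshoots the one before it.

**Dynamic Ramsey Pricing**

Consider a monopoly that sells its capacity $F(x)$ at the price $\rho(F(x))$, and let capital depreciate at rate $\gamma$. If $C$ is the cost of gross investment, surplus and profit are
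$$f_0=\int_0^{F(x)}\rho(q)\,dq-C(\dot x+\gamma x),\qquad f_1=F(x)\rho(F(x))-C(\dot x+\gamma x).$$
Suppose that these satisfy (C1) and (C2), and that the regulator maximizes surplus subject to a lower bound on profit.

Apart from ties, Theorem 1 leaves at most three plans for each multiplier:

- monotone expansion, starting from the largest costate;
- monotone contraction, starting from the smallest costate;
- a single change of direction, starting from the costate that maximizes $H$ over $P_1(x_0)$.

The list remains complete at profit levels which, as in the gap described in [3], cannot be reached by maximizing a weighted sum.

## III. The Generalized Maximum Principle of Order $m$: The Multidimensional Case

Suppose first that there are $n$ sectors, linked only through the constraints, as for a monopoly with several services and one budget. Sector $i$ has its own stock $x^i$ and payoffs $f^i=(f^i_0,\dots,f^i_m)$ satisfying (C1) and (C2). In (1) we take $J=\sum_iJ^i(x^i)$.

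**Theorem 3:** Let $x^*$ solve the separable problem. There is a single multiplier for which every $x^{*i}$ is a candidate in its sector, and for which the following hold. If $k_i$ is the number of reversals of $x^{*i}$, then
$$k_1+\dots+k_n\le m,$$
and the initial costate of sector $i$ is the largest or the smallest element of $P^i_{k_i}(x^i_0)$.

Thus all but at most $m$ sectors are monotone and start from an endpoint of their own set $P^i(x_0^i)$. The count resembles the Shapley–Folkman estimates of Aubin and Ekeland [2]. Those estimates come from a convexified problem, while Theorem 3 describes the exact optimum.

Now let $x\in\mathbb R^n$, with no separability. Assume that $\Delta\subset\mathbb R^n\times\mathbb R^n$ is open with convex velocity sections, and that each $f_j$ is $C^2$ with negative definite Hessian in $v$. Paths are defined on $[0,\infty)$, and candidates are again defined by (2)–(4).

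By Theorem 2, the initial costate need not be an extreme point of $P(x_0)$, even when $n=1$. We have no counterpart of Theorem 1(b) or (c) at finite times in this generality. The extreme point property of [3] does, however, return in the limit.

**Theorem 4:** Suppose that $M$ is finite near $\pi$ and differentiable at $\pi$, and put $\alpha=(1,-\nabla M(\pi))$. Let $x^*$ be an optimal path for which $(x^*,\dot x^*)$ stays in a compact subset of $\Delta$. Then $x^*$ is a candidate for $\alpha$. Every limit point $(\xi,q)$ of its state and costate, as $t\to\infty$, starts a candidate that maximizes $\alpha\cdot J$ over all paths from $\xi$. Consequently $q$ maximizes $H(\xi,\cdot)$ over $P(\xi)$ and is an extreme point of $P(\xi)$.

A real function of several variables that is nonincreasing in each of them is differentiable almost everywhere (Chabrillac and Crouzeix [6]). The hypothesis on $M$ therefore holds at almost every interior point of the set on which $M$ is finite.

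## IV. Appendix

**LEMMA 1:** Differentiating $H=f^\alpha+p\dot x$ and using (3) gives $\dot H=rp\dot x=r(H-f^\alpha)$. Thus
$$\frac{d}{dt}\left(e^{-rt}H\right)=-re^{-rt}f^\alpha.\tag{A.1}$$
Integrate up to $T$ and use (4). ///

We also note that every candidate $y$ satisfies
$$\lim_{t\uparrow T}e^{-rt}\left[H(y,p_y)-f^\alpha(y,0)\right]=0.\tag{A.2}$$
Indeed, the bracket is nonnegative, $e^{-rt}H\to0$, and (C2) gives $\liminf e^{-rt}f^\alpha(y,0)\ge0$, whether $T$ is finite or infinite.

**LEMMA 2:** Let $p_C(\xi)$ be the costate of $C$ at level $\xi$. It is continuous in $\xi$, and Lemma 1 gives $h_C'=rp_C$. Hence $\dot\delta=r(p_y-p_C)\dot y$. By the definition of $H$ we have $h_C(y)\ge f^\alpha(y,\dot y)+p_C\dot y$, which says that
$$\delta\le(p_y-p_C)\dot y.$$
Therefore $\dot\delta\ge r\delta$. It follows that $e^{-rt}\delta$ is nondecreasing, so $\delta\ge\delta(t_0)>0$, and the last display then gives $\dot y\neq0$. Since $h_C(y)\ge f^\alpha(y,0)$, staying in the range of $C$ until the terminal time would contradict (A.2). This proves (i).

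For (ii), let $C$ be the preceding arc of $y$. At the reversal $\delta=0$. Just afterwards $y$ and $C$ have velocities of opposite signs, so $p_y-p_C$ has the sign of $\dot y$, and $\dot\delta>0$. Now apply (i). ///

**LEMMA 3:** In this proof and the next, $x$ is the optimal path, and $d\gg0$ means that all components of $d$ are positive. Our comparison paths $z$ have payoffs tending to $J(x)$, so they eventually satisfy the slack constraints. We may therefore delete those constraints and give them weight zero. Optimality rules out $J(z)-J(x)\gg0$ for such paths.

*Step 1: regularity.* As $\varphi$ ranges over the piecewise $C^1$ functions with compact support in $(0,T)$, the derivatives of $J(x+\varepsilon\varphi)$ at $\varepsilon=0$ form a subspace that contains no $d\gg0$. Some multiplier $\beta$ is therefore orthogonal to this subspace. By the du Bois-Reymond lemma, $f^\beta_v(x,\dot x)$ is continuous and (3) holds. By (C1), $\dot x$ is continuous too, so $x$ is a $C^2$ solution of (3). In particular, *an optimal path that is constant on an interval is constant throughout.*

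*Step 2: first variations.* Let $\mathcal V$ be the space of piecewise $C^1$ functions $\varphi$ with $\varphi(0)=0$ that equal $c\dot x$ from some time on, for some constant $c$. For $S$ beyond that time, put
$$L\varphi=\int_0^Se^{-rt}(f_x\varphi+f_v\dot\varphi)\,dt+c\,e^{-rS}\dot V(S).$$
Because $\dot V=rV-f$, we have
$$e^{-rt}(f_x\dot x+f_v\ddot x)=-\frac d{dt}\left(e^{-rt}\dot V\right).\tag{A.3}$$
So $L\varphi$ does not depend on $S$, and $L$ is linear.

If $x$ is constant, $L\varphi$ is the derivative of $J(x+\varepsilon\varphi)$. Otherwise take $S$ with $\dot x(S)\ne0$. Let $\theta$ be the inverse of $x$ near $S$, and let $\Psi=V\circ\theta$, which is $C^2$. Consider the path that follows $x+\varepsilon\varphi$ until time $S$ and then resumes the trajectory of $x$ from the level it has reached. Its payoff is
$$\mathcal J(\varepsilon\varphi)=\int_0^Se^{-rt}f(x+\varepsilon\varphi,\dot x+\varepsilon\dot\varphi)\,dt+e^{-rS}\Psi(x(S)+\varepsilon\varphi(S)),\tag{A.4}$$
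and the derivative of this at $\varepsilon=0$ is $L\varphi$. In either case the subspace $\mathcal R=L\mathcal V$ contains no $d\gg0$.

Let $N$ be the compact set of multipliers that are orthogonal to $\mathcal R$ and whose components sum to one. The separation theorem gives:

> (S) If $\mathcal D$ is nonempty and convex, and $\mathcal D+\mathcal R$ contains no $d\gg0$, then some $\beta\in N$ satisfies $\beta\cdot d\le0$ for all $d\in\mathcal D$.

Taking $\mathcal D=\{0\}$ shows that $N$ is not empty.

For every $\beta\in N$, the path $x$ is a candidate. Equation (3) follows as in Step 1. Integrating $\beta\cdot L\varphi=0$ by parts, with $c=1$, gives $\beta\cdot\dot V(S)=p(S)\dot x(S)$ for all $S$ near $T$. This says that $H=r\beta\cdot V$ at those times, and (4) follows.

*Step 3: independence.* Let $\varphi_j=0$ before $t_j$ and $\varphi_j=-\dot x$ afterwards. Then $\varphi_j\in\mathcal V$, and $L\varphi_j=w_j$ by (A.3). Suppose that $\sum s_jw_j=0$ with $s\ne0$, and put $\varphi=\sum s_j\varphi_j$.

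There is a $\psi$ with compact support in $(0,T)$ such that
$$L\psi=0,\qquad\psi(t_j)=-s_j\ddot x(t_j)\quad(j=1,\dots,k).$$
If there were not, a nontrivial combination of the evaluations $\psi\mapsto\psi(t_j)$ would vanish on the compactly supported elements of $\ker L$. On compactly supported functions it would then be a combination of the components of $L$. But each such component is the integral of $\psi$ against a continuous function, and bump functions shrinking to $t_j$ give a contradiction.

Choose finitely many elements of $\mathcal V$ whose images span $\mathcal R$. Fix $S>t_k$, with $\dot x(S)\ne0$, beyond which these elements and $\psi$ are all multiples of $\dot x$. For $\beta\in N$, let $Q_\beta$ be the second derivative of $\beta\cdot\mathcal J$ at $0$, and let $p$ be the costate of $x$ for $\beta$. On $[t_j,S]$, differentiating (2) and (3) gives
$$f^\beta_{vx}\varphi_j+f^\beta_{vv}\dot\varphi_j=\dot p,\qquad f^\beta_{xx}\varphi_j+f^\beta_{xv}\dot\varphi_j=\ddot p-r\dot p.$$
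Lemma 1 gives $\beta\cdot\Psi'=p\circ\theta$, so that $\beta\cdot\Psi''(x(S))\,\dot x(S)=\dot p(S)$. Hence, for every variation $\chi$,
$$Q_\beta(\varphi_j,\chi)=\int_{t_j}^S\frac d{dt}\left(e^{-rt}\dot p\,\chi\right)dt-e^{-rS}\dot p(S)\chi(S)=e^{-rt_j}f^\beta_{vv}(x(t_j),0)\,\ddot x(t_j)\,\chi(t_j).$$
Since $\varphi$ vanishes at every $t_j$, it follows that $Q_\beta(\varphi,\varphi)=0$. By the choice of $\psi$ and (C1), $Q_\beta(\varphi,\psi)>0$ for every $\beta\in N$.

As $N$ is compact, there is an $\eta>0$ such that $\zeta=\varphi+\eta\psi$ satisfies $Q_\beta(\zeta,\zeta)>0$ for all $\beta\in N$. Also $L\zeta=0$. Let $q$ be the vector $\mathcal J''(0)(\zeta,\zeta)$. By (S), applied to $\mathcal D=\{q/2\}$, some combination $\omega$ of the chosen elements satisfies $q/2+L\omega\gg0$. But then
$$\mathcal J(\varepsilon\zeta+\varepsilon^2\omega)-J(x)=\varepsilon^2(q/2+L\omega)+o(\varepsilon^2)\gg0$$
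for small $\varepsilon\neq0$, a contradiction.

The $w_j$ are therefore independent, and they remain so when the deleted components are restored. They lie in the proper subspace $\mathcal R$, whose dimension is at most the number of binding constraints. ///

**LEMMA 4:** If $x$ does not converge to a point of $X$, any element of $N$ will do. Suppose that $x\to a\in X$ and that its last arc rises. The falling case is symmetric.

First, $\dot x\to0$. Certainly $\liminf\dot x=0$, and by (3) the acceleration is bounded near $(a,0)$. If $\limsup\dot x>0$, the velocity would cross a fixed small band of positive values infinitely often. Each crossing would cover a distance bounded away from zero, which is impossible since $x$ converges. It follows that $V(t)\to f(a,0)/r$.

Call a path from $a$ a *climb* if it is $C^1$ with positive velocity on a closed bounded interval $[0,t]$ and constant afterwards. We also count the constant path as a climb. Let $\mathcal D$ be the convex hull of the vectors $J(z)-f(a,0)/r$, where $z$ ranges over climbs.

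*Mixtures of climbs are dominated by paths.* Let the climbs $z_i$ have positive weights $\lambda_i$ that sum to one. Suppose that $z_i$ ends at level $b_i$, and reaches level $\xi$ at time $t_i(\xi)$ with velocity $v_i(\xi)$. Put $u_i(\xi)=e^{-rt_i(\xi)}$ for $\xi\le b_i$, and $u_i(\xi)=0$ beyond. Then
$$J(z_i)=\int_a^{b_i}\frac{u_i}{v_i}f(\xi,v_i)\,d\xi+\frac{u_i(b_i)}r f(b_i,0).$$
Define a nondecreasing path $z$ by letting it reach $\xi$ at the time $t$ for which $e^{-rt}=u(\xi)$, where $u=\sum\lambda_iu_i$. It pauses at the jumps of $u$ and stops at the last one. These pauses yield exactly the weighted sum of the terminal terms above.

Between the jumps, the velocity $v$ of $z$ satisfies $u/v=\sum\lambda_iu_i/v_i$, where the sum is over the climbs that have not yet stopped. So $v$ is the average of the $v_i$ with weights proportional to $\lambda_iu_i/v_i$. By concavity, in every component,
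$$\frac uvf(\xi,v)\ge\sum\lambda_i\frac{u_i}{v_i}f(\xi,v_i).$$
Hence $J(z)\ge\sum\lambda_iJ(z_i)$.

*Separation.* Suppose that $d+L\varphi\gg0$ for some $d\in\mathcal D$ and $\varphi\in\mathcal V$. Choose a path $z$ from $a$ with $J(z)-f(a,0)/r\ge d$. Let $\tau$ be large, and put $\varepsilon=e^{-r\tau}$. Apply the variation $\varepsilon\varphi$ as in Step 2. At time $\tau$, when the varied path is at some level $\xi$, switch to the path $z(t)+(\xi-a)\max\{1-t,0\}$.

As $\tau\to\infty$, we have $\xi\to a$, and the continuation payoff that is given up tends to $f(a,0)/r$. The total change in payoff is therefore
$$\varepsilon\left[L\varphi+J(z)-f(a,0)/r+o(1)\right]\gg0,$$
a contradiction. By (S), there is an $\alpha\in N$ such that
$$\alpha\cdot J(z)\le f^\alpha(a,0)/r\quad\text{for every climb }z.\tag{A.5}$$

*Conclusion.* Suppose that a candidate $y$ for this $\alpha$ is at $a$ with positive velocity, say at time $0$. Then $H(a,p_y(0))>f^\alpha(a,0)$. Stop $y$ at a time $t$ before the end of its first arc. By (A.1), the resulting climb $z$ satisfies
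$$r\,\alpha\cdot J(z)=H(a,p_y(0))-e^{-rt}\left[H(y(t),p_y(t))-f^\alpha(y(t),0)\right].$$
The last term tends to zero as $t$ approaches the end of the arc. This is clear if the arc ends in a reversal, and otherwise it is (A.2). So (A.5) is contradicted. ///

**THEOREM 1:** Part (a) is contained in Lemma 3. Take $\alpha$ from Lemma 4, and let $A_0,\dots,A_k$ be the arcs of $x^*$. Say that a candidate is *outside* an arc $C$ at a given time if it is at a level $\xi$ in the range of $C$, is moving in the direction of $C$, and has a Hamiltonian greater than $h_C(\xi)$. We claim:

> (O) If a candidate $y$ is outside $A_j$ at some time, then $j<k$, and $y$ has fewer than $k-j$ later reversals.

We use downward induction on $j$. Let $j=k$. If $x^*$ is constant, Lemma 4 shows directly that $y$ cannot be outside $A_k$. Otherwise, by Lemma 2(i), $y$ leaves the range of $A_k$ without turning. So $a=\lim x^*(t)$ lies in $X$, and $y$ reaches it. Since $\delta\ge\delta(t_0)$ and $h_{A_k}\ge f^\alpha(\cdot,0)$, the Hamiltonian of $y$ at $a$ exceeds $f^\alpha(a,0)$. Its velocity there is therefore nonzero, contrary to Lemma 4.

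Now let $j<k$. By Lemma 2(i), $y$ passes the level at which $A_j$ ends, without turning and with a larger Hamiltonian. If it never reverses afterwards, there is nothing to prove. If it does, Lemma 2(ii) brings it back to that level with a still larger Hamiltonian, and it is then outside $A_{j+1}$. This proves (O).

By symmetry we may suppose that $A_0$ rises. A candidate from $x_0$ with initial costate above $p^*$ is outside $A_0$, so by (O) it has fewer than $k$ reversals. This proves (b).

For $m=0$, part (c) follows from Lemma 1. Let $m\ge1$, and suppose that a candidate $y$ from $x_0$ has at least $m$ reversals and a larger initial Hamiltonian than $x^*$. Then $\dot y(0)\ne0$, and (O) excludes $\dot y(0)>0$. So $y$ falls at first. By Lemma 2(ii), it is outside $A_0$ when its second arc crosses $x_0$. By (O) it has at most $k$ reversals in all.

Therefore $k=m$, all constraints bind, and $y$ has exactly $m+1$ arcs $B_0,\dots,B_m$. We obtain a contradiction by building an $m$-dimensional sphere of paths out of the two sets of arcs.

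*Step 1: the arcs are nested.* We have just seen that $B_1$ is outside $A_0$ at $x_0$. Likewise, $A_1$ is outside $B_0$ at $x_0$. To see this, note that both are falling there. If $B_0$ had the larger Hamiltonian, (O) would give $y$ fewer than $m-1$ reversals. If the Hamiltonians were equal, the velocities would be equal, and $y$ would be a tail of $x^*$ with $m-1$ reversals.

Suppose that $B_{j+1}$ is outside $A_j$ at the level where $A_j$ starts. By Lemma 2(i), it covers the range of $A_j$ with a larger Hamiltonian. If $j+1<m$, Lemma 2(ii) shows that $B_{j+2}$ is outside $A_{j+1}$ at the level where $A_{j+1}$ starts. The same induction works with $A$ and $B$ exchanged. Together with Lemma 2(ii), this gives:

> (N) Let $j<m$, $C\in\{A_j,B_j\}$ and $C'\in\{A_{j+1},B_{j+1}\}$. Then $C'$ covers the range of $C$, and $h_{C'}\ge h_C$ there. Equality holds only at the turning level shared by two consecutive arcs of the same path.

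*Step 2: the sphere.* Let $\sigma=(\tau_0,\dots,\tau_{m-1},C_m)$, where $\tau_j\in[-\infty,\infty]$ and $C_m\in\{A_m,B_m\}$. Define a path $Z(\sigma)$ from $x_0$ in stages. In stage $j<m$, put $C_j=A_j$ if $\tau_j\ge0$, and $C_j=B_j$ otherwise. Follow $C_j$ from the current level for a time $|\tau_j|$, pausing at the end of $C_j$ if that is reached early. In stage $m$, follow $C_m$ from the current level to its end. By (N), each stage can begin where the previous one stopped.

If $\tau_j=\pm\infty$, the later coordinates do not matter, and we identify the parameters that differ only in those coordinates. The parameter space is then the $m$-fold suspension of a set of two points, that is, the sphere $S^m$.

The payoff $J(Z(\sigma))$ is continuous on $S^m$. Indeed, the time at which an arc passes a level is continuous in the level, and a stage with $\tau_j=0$ has no effect. All switches occur at levels in the compact ranges of the arcs $A_j,B_j$ with $j<m$. So the continuation payoffs at the switches are bounded, and their discounted values vanish as $|\tau_j|\to\infty$.

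Let stage $j$ end at time $e_j$ and level $\xi_j$. Equation (A.1) holds along each arc. It also holds during a pause, because at a turning level the Hamiltonian equals $f^\alpha(\cdot,0)$. Hence
$$r\,\alpha\cdot J(Z(\sigma))=h_{C_0}(x_0)+\sum_{j<m,\ e_j<\infty}e^{-re_j}\left[h_{C_{j+1}}(\xi_j)-h_{C_j}(\xi_j)\right].$$
By (N), and since $h_{B_0}(x_0)>h_{A_0}(x_0)=r\,\alpha\cdot J(x^*)$, we get
$$\alpha\cdot J(Z(\sigma))\ge\alpha\cdot J(x^*).\tag{A.6}$$
Equality requires that every stage that is reached follow an arc of $x^*$ to its end. In that case $Z(\sigma)$ is $x^*$ with pauses, possibly of zero or infinite length, inserted at its reversals.

*Step 3: a map with only one zero.* Let $\Pi$ be the projection of $\mathbb R^{m+1}$ onto $\alpha^\perp$ along $\mathbf 1=(1,\dots,1)$, and define
$$G:S^m\to\alpha^\perp,\qquad G(\sigma)=\Pi\left[J(Z(\sigma))-J(x^*)\right].$$
If $G(\sigma)=0$, then $J(Z(\sigma))-J(x^*)=c\mathbf 1$, and $c\ge0$ by (A.6). Optimality of $x^*$ forces $c=0$. Thus $Z(\sigma)$ is optimal, and equality holds in (A.6).

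By Step 1 in the proof of Lemma 3, a nonconstant optimal path has no pauses. So the only zero of $G$ is the point $\sigma^*$ at which each $\tau_j$ is the duration of $A_j$ and $C_m=A_m$.

*Step 4: the degree of this zero.* Near $\sigma^*$, the path $Z(\sigma)$ is obtained from $x^*$ by one operation at each reversal $t_j$, $j=1,\dots,m$. Either a pause of length $s_j\ge0$ is inserted, or an interval $[t',t'']$ around $t_j$ with $x^*(t')=x^*(t'')$ is removed. In the second case put $s_j=t'-t''<0$. Each $s_j$ is a continuous function of $\tau_0,\dots,\tau_{j-1}$ and is strictly increasing in $\tau_{j-1}$. So $s=(s_1,\dots,s_m)$ is a system of local coordinates centered at $\sigma^*$.

A single pause changes the payoff by
$$e^{-rt_j}(1-e^{-rs_j})\left[f(x^*(t_j),0)/r-V(t_j)\right],$$
and a single removal changes it by $e^{-rt'}[V(t'')-V(t')]$. Both expressions equal $s_jw_j+o(s_j)$. If the operations are performed in order, the earlier ones merely multiply the effect of the $j$th by $e^{-r(s_1+\dots+s_{j-1})}$. The $w_j$ lie in $\mathcal R\subset\alpha^\perp$, so
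$$G=\sum_{j=1}^ms_jw_j+o(|s|).$$
By Lemma 3, the $w_j$ form a basis of $\alpha^\perp$. Hence $G$ has local degree $\pm1$ at $\sigma^*$.

Now regard $\alpha^\perp$ as an $m$-sphere with one point removed. The map $G$ is not onto this sphere, so its degree is zero. On the other hand, the degree of a map between $m$-spheres is the sum of its local degrees over any finite fiber [10, Proposition 2.30]. By Step 3 this sum is $\pm1$. The contradiction proves (c). ///

**THEOREM 2:** Take $r=1$, $X=(0,\infty)$ and $\Delta=X\times\mathbb R$. We number the payoffs $l=1,\dots,m+1$, with $f_{m+1}$ serving as the objective $f_0$.

Choose numbers $c_l$ of alternating sign recursively, starting from $c_1=3$. A reference path moves at unit speed from $x_0$ to $x_0+c_1$, pauses for one unit of time, moves on to $x_0+c_2$, and so on. It stays at $x_0+c_{m+1}$ forever. Let $s_l$ be the time at which it begins its pause at $x_0+c_l$, and put $\eta_l=e^{-s_l}(1-e^{-1})/3$. This depends only on $c_1,\dots,c_l$, so we may require
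$$|c_{l+1}|>1+(\eta_1\eta_l)^{-1/2}.$$
Take $x_0>2+\max|c_l|$. Let $g_l$ be a smooth function with values in $[0,1]$ that equals $1$ at $x_0+c_l$ and is supported within distance $1$ of that point. Set
$$f_l(x,v)=g_l(x)-\eta_lv^2,$$
and let $\eta_l<\pi_l<2\eta_l$ for $l\le m$. The reference path has $J_l\ge2\eta_l$ for all $l$, so it is feasible.

*Existence.* The first constraint implies $\int e^{-t}\dot x^2\,dt\le1/\eta_1$. By weak compactness and upper semicontinuity, there is a maximizer among the locally absolute continuous real functions on $[0,\infty)$. This class contains all feasible paths, if an exhausted path is continued by zero.

The maximizer stays in the smallest interval that contains $x_0$ and the supports of the $g_l$. Otherwise, projecting it onto that interval would strictly increase every $J_l$. By the argument in Step 1 of Lemma 3 it is $C^2$, so it is an optimal path.

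*Reversals.* Every optimal path has $J_l>\eta_l$ for all $l\le m+1$. It must therefore visit the support of $g_l$ by time $\log(1/\eta_l)$. By the Cauchy–Schwarz inequality, $|x(t)-x_0|^2\le e^t/\eta_1$, so it cannot reach the support of $g_{l+1}$ by that time.

The first visits to the supports thus occur in the order $1,\dots,m+1$, on alternate sides of $x_0$. This requires at least $m$ reversals, and at least $m+1$ if the path falls at first. By Theorem 1(a), the path rises at first and has exactly $m$ reversals.

*The costate.* For any multiplier, $p$ is a positive multiple of $\dot x$, and (3) has the form $\ddot x=\dot x-U'(x)$. Here $U$ is smooth, has compact support, and vanishes near $x_0$. So the constant path at $x_0$ is a candidate with $p=0$, and by uniqueness $p^*>0$.

Let $\mu=\max|U'|$. Once $\dot x>\mu$, the velocity increases forever. The set of positive initial velocities whose solutions on $\mathbb R$ have a reversal is therefore bounded. It is also open, and it contains $\dot x^*(0)$. Its supremum $\bar v$ thus exceeds $\dot x^*(0)$, and the solution that starts with velocity $\bar v$ has $\dot x>0$ throughout.

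That solution never has $\dot x>\mu$, since otherwise all nearby solutions would also be free of reversals. Its payoff flows and its Hamiltonian are therefore bounded. So it is a candidate, and its initial costate exceeds $p^*$. ///

**THEOREM 3:** We repeat the proofs of Lemmas 3 and 4 with $\mathcal V=\prod_i\mathcal V^i$ and $L=\sum_iL^i$. Steps 1 and 2 of Lemma 3 show that every $\beta\in N$ makes all the $x^{*i}$ candidates.

In Step 3, $Q_\beta$ is the sum of the second variations of the sectors. The evaluations at the reversals of all sectors are jointly independent on the compactly supported elements of $\ker L$, by the same argument with bump functions. So the vectors $w_j^i$ of all sectors are jointly independent in $\mathcal R$, and $\sum k_i\le m$.

In Lemma 4, form the set $\mathcal D^i$ for each sector that converges to an interior point, and put $\mathcal D^i=\{0\}$ for the other sectors. The converging sectors can all switch at the same time $\tau$, so $\sum_i\mathcal D^i+\mathcal R$ contains no $d\gg0$. Each $\mathcal D^i$ contains $0$. Hence (S) gives a single $\alpha\in N$ for which (A.5) holds in every converging sector. The proof of (O), and with it that of Theorem 1(b), now applies sector by sector. ///

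**THEOREM 4:** Since $M$ is nonincreasing, $\alpha$ is a multiplier. For a path $z$ from $x_0$, put $d=J(z)-J(x^*)$. Then $z$ is feasible at the constraint levels $\pi+(d_1,\dots,d_m)$, so
$$d_0\le M(\pi+(d_1,\dots,d_m))-M(\pi).$$
Thus
$$\alpha\cdot d\le o(|d|)\quad\text{as }d\to0.\tag{A.7}$$
Applying this to $x^*\pm\varepsilon\varphi$, with $\varphi$ of compact support, gives (3). Condition (4) holds because $H$ is bounded along $x^*$.

Suppose that the state and costate converge to $(\xi,q)$ along times $\tau_\nu\to\infty$. By continuous dependence on initial data, $x^*(\tau_\nu+\cdot)$ converges in $C^1$ on bounded intervals to the solution $u$ of (3) that starts at $(\xi,q)$. This solution stays in the same compact set, so it is a candidate. By dominated convergence, $V(\tau_\nu)\to J(u)$.

Suppose that a path $z$ from $\xi$ has $\alpha\cdot J(z)>\alpha\cdot J(u)$. Follow $x^*$ until $\tau_\nu$, and then switch to $z(t)+(x^*(\tau_\nu)-\xi)\max\{1-t,0\}$. For large $\nu$ this is a path, and its payoff differs from $J(x^*)$ by
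$$e^{-r\tau_\nu}\left[J(z)-J(u)+o(1)\right].$$
This contradicts (A.7). So $u$ maximizes $\alpha\cdot J$. By Lemma 1, whose proof holds in any dimension, $q$ maximizes $H(\xi,\cdot)$ over $P(\xi)$.

Finally, if $p\in P(\xi)$ and $p\ne q$, then $\dot u(0)$ does not attain the supremum that defines $H(\xi,p)$. Therefore
$$H(\xi,q)\ge H(\xi,p)>H(\xi,q)+(p-q)\cdot\dot u(0).$$
Every other point of $P(\xi)$ thus satisfies $(p-q)\cdot\dot u(0)<0$, and so $q$ is an extreme point. ///

## Footnotes

1. If the limit at zero is finite, it can be made zero by subtracting a constant, as in [3]. Condition (C2) excludes utility functions with $u(0)=-\infty$, which the unconstrained theorem of [3] allows.

2. That is, $x$ is continuous and has finitely many corners in each compact subinterval of $[0,T)$. At a corner, both one-sided derivatives must satisfy $(x,\dot x)\in\Delta$.

3. We have $\alpha_0>0$, and may normalize it to one, unless $x^*$ is a candidate for a multiplier that puts weight only on the binding constraints.

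## References

[1] Akao, K., T. Kamihigashi and K. Nishimura, "Critical Capital Stock in a Continuous Time Growth Model with a Convex-Concave Production Function," RIEEM Discussion Paper 1906, Waseda University, 2019.

[2] Aubin, J.-P. and I. Ekeland, "Estimates of the Duality Gap in Nonconvex Optimization," *Mathematics of Operations Research* 1 (1976), 225–245.

[3] Brock, W. A. and W. D. Dechert, "The Generalized Maximum Principle," Social Science Research Institute Paper 8316, University of Wisconsin, 1983.

[4] Brock, W. A. and W. D. Dechert, "Dynamic Ramsey Pricing," *International Economic Review* 26 (1985), 569–591.

[5] Carr, J., M. E. Gurtin and M. Slemrod, "Structured Phase Transitions on a Finite Interval," *Archive for Rational Mechanics and Analysis* 86 (1984), 317–351.

[6] Chabrillac, Y. and J.-P. Crouzeix, "Continuity and Differentiability Properties of Monotone Real Functions of Several Real Variables," *Mathematical Programming Study* 30 (1987), 1–16.

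[7] Dechert, W. D. and K. Nishimura, "A Complete Characterization of Optimal Growth Paths in an Aggregated Model with a Non-Concave Production Function," *Journal of Economic Theory* 31 (1983), 332–354.

[8] Feinberg, E. A. and A. Shwartz, "Constrained Discounted Dynamic Programming," *Mathematics of Operations Research* 21 (1996), 922–945.

[9] Hartl, R. F., "A Simple Proof of the Monotonicity of the State Trajectories in Autonomous Control Problems," *Journal of Economic Theory* 41 (1987), 211–215.

[10] Hatcher, A., *Algebraic Topology*, Cambridge University Press, 2002.

[11] Henry, D., "Some Infinite-Dimensional Morse–Smale Systems Defined by Parabolic Partial Differential Equations," *Journal of Differential Equations* 59 (1985), 165–205.

[12] Hestenes, M. R., *Calculus of Variations and Optimal Control Theory*, Wiley, 1966.

[13] Jaakkola, N. and F. Wagener, "Monotone Optimal Trajectories," Tinbergen Institute Discussion Paper TI 2025-061/II, 2025.

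[14] Michel, P., "On the Transversality Condition in Infinite Horizon Optimal Problems," *Econometrica* 50 (1982), 975–985.

[15] Skiba, A. K., "Optimal Growth with a Convex-Concave Production Function," *Econometrica* 46 (1978), 527–539.

[16] Wagener, F. O. O., "Skiba Points and Heteroclinic Bifurcations, with Applications to the Shallow Lake System," *Journal of Economic Dynamics and Control* 27 (2003), 1533–1561.
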